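# Regression estimation at polynomial rates under arbitrary measurement noise

Claude

*Autonomous unpublished manuscript*

**Abstract** Gaussian measurement noise is generally held to force logarithmic rates in nonparametric errors-in-variables regression. We show that this fails for a generic regression function in the standard additive model with one covariate on an interval. Let the function have smoothness $s>2$ and nondegenerate turning points, and let the regression noise have an unknown law of finite smoothness $\beta$. Then a minimum distance estimator converges at a polynomial rate for every known measurement noise, under strong mixing data. Away from finitely many levels of the function, its $L^2$ rate is $n^{-s/(2s+2\beta+1)}$. This rate is minimax for Gaussian measurement noise. Finally, logarithmic rates are shown to return for flat functions and for two or more contaminated covariates.

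**Keywords** Errors-in-variables · Minimax rate · Blind deconvolution · Fourier-oscillating noise · Strong mixing

## 1 Introduction

We study how well a regression function can be estimated when its argument is measured with noise. The data $(W_j,Y_j)\in\mathbb R^2$ $(j=1,\dots,n)$ come from the strictly stationary model

$$Y_j=m(X_j)+\varepsilon_j,\qquad W_j=X_j+\delta_j. \tag{1}$$

For each $j$, the variables $X_j,\delta_j,\varepsilon_j$ are mutually independent and $E\varepsilon_j=0$. The law of the measurement noise $\delta_j$ is known. The function $m$, the density $f_X$ of $X_j$ and the law of the regression noise $\varepsilon_j$ are not. We write $g^{ft}(u)=\int g(z)e^{iuz}\,dz$, and $f_\delta^{ft}$, $f_\varepsilon^{ft}$ for the characteristic functions of the two noises, which need not have densities.

Fan and Truong (1993) found the optimal rates for an $s$-smooth regression function. They are $n^{-s/(2s+2\alpha+1)}$ when $|f_\delta^{ft}(t)|$ decays like $|t|^{-\alpha}$, and only $(\ln n)^{-s/2}$ when $\delta_j$ is Gaussian; see also Meister (2009). Masry (1993) treated dependent data, and Delaigle and Meister (2011) treated Fourier-oscillating noises, for which $f_\delta^{ft}$ has periodic zeros. Guo and Liu (2019) studied (1) with bounded responses and strong mixing data. They proved strong consistency of wavelet estimators for both kinds of noise, obtained the first rate above for non-oscillating noise, and asked about rates in the oscillating case.

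All these estimators are linear in the responses, so they make little use of the independence of $\varepsilon_j$ and $X_j$. That independence is known to be informative. Schennach and Hu (2013) and Gassiat et al. (2022) used it to identify the model when neither noise law is known, and the latter obtained logarithmic deconvolution rates. Likelihood methods exploit it in practice (Berry et al. 2002). Jiang et al. (2018) report fast rates for spline methods when $X_j$ is bounded, but Theorem 4 below shows that boundedness alone gives no polynomial rate uniformly over a Hölder ball.

This paper shows that the ill-posedness can be moved from $\delta_j$ to $\varepsilon_j$. Given $m(X_j)=z$, the covariate takes finitely many values. These are determined by finitely many moments, which can be estimated whatever the measurement noise. It is therefore enough to deconvolve in the direction of the response. The main difficulty is that the law of $\varepsilon_j$ is unknown. We overcome it, with no loss in rate, by using the sharp edges that the law of $m(X_j)$ has at $\max m$ and $\min m$.

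We now state the assumptions. Fix $s>2$, $\beta\ge0$, $L\ge2$ and $0<\kappa\le 1/2$. Let $\alpha_{(W,Y)}(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ and $B$ generated by the observations up to time $0$ and from time $k$ on, respectively. We assume

$$\sum_{k\ge1}\alpha_{(W,Y)}(k)^{1/2}\le L,\qquad E\varepsilon_1^4\le L. \tag{2}$$

This covers geometrically strong mixing data with bounded responses. The regression noise should not be too smooth: for every $v\in\mathbb R$,

$$\mathrm{Leb}\big\{u\in[v,v+L]:\ |f_\varepsilon^{ft}(u)|\ge\kappa(1+|u|)^{-\beta}\big\}\ge\kappa. \tag{3}$$

*Example 1* With suitable $L$ and $\kappa$, condition (3) holds for Laplace noise with $\beta=2$, and for centered gamma noise with $\beta$ equal to the shape parameter.

*Example 2* Let $\varepsilon_1$ have a compactly supported, piecewise $C^1$ density with at least one jump, such as a uniform or truncated normal density. Then $uf_\varepsilon^{ft}(u)$ is a nonzero trigonometric sum plus $o(1)$. Such a sum is bounded, and its mean square on all long intervals is bounded below. Hence (3) holds with $\beta=1$, although $f_\varepsilon^{ft}$ may have infinitely many zeros. Likewise, (3) holds with $\beta=0$ when $\varepsilon_1$ takes finitely many values.

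Let $\|g\|_{C^s}$ be the maximum of the sup norms of $g^{(j)}$, $0\le j<s$, and the Hölder constant of order $s-j$ of the highest of these derivatives. Let $\mathcal P=\mathcal P(s,L,\kappa)$ be the set of pairs $(m,f)$ on $[0,1]$, with $f$ a probability density, such that

$$\|m\|_{C^s}\le L,\quad \|f\|_{C^{s-1}}\le L,\quad f\ge\kappa,\quad |m'|+|m''|\ge\kappa,\quad |m'(0)|,\,|m'(1)|\ge\kappa. \tag{4}$$

We call the zeros of $m'$ *turning points*. For $0<\eta\le1$ put

$$I_\eta(m)=\{x\in[0,1]:\ |m(x)-m(c)|\ge\eta\ \text{ for every turning point or endpoint } c\}.$$

As $\eta\downarrow0$, these sets exhaust $[0,1]$ up to finitely many points.

*Example 3* Let $m_0\in C^s[0,1]$. By Sard's theorem for $m_0'$, the function $m_0(x)+tx$ satisfies (4) with some $L,\kappa$ for almost every $t$. Thus the admissible regression functions form an open dense subset of $C^s[0,1]$. The number and location of their turning points are unknown.

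The paper has three more sections. Section 2 shows how to remove the unknown regression noise. Section 3 defines the estimator and proves the main result, Theorem 2. Section 4 proves that the rate is optimal, and that nondegeneracy and the restriction to one covariate cannot be dropped.

## 2 Removal of the regression noise

This section is deterministic and compares two pairs $(m_1,f_1),(m_2,f_2)\in\mathcal P$. We write $A\lesssim A'$ or $A=O(A')$ when $|A|\le CA'$. The constant may depend on $s,L,\kappa$ and other fixed parameters, but not on the pairs, the bandwidth $h$ or the sample size. Terms $o(1)$ are uniform in the same sense, and $A\sim A'$ means $A\lesssim A'\lesssim A$. Put $\langle u\rangle=1+|u|$. All polynomials in Sects. 2 and 3 have bounded degree, and $\|\varphi\|=\max_{[0,1]}|\varphi|$.

For $(m,f)\in\mathcal P$, the function $m''$ has a uniform modulus of continuity. By (4), the turning points are therefore at distance $\gtrsim1$ from each other and from $0$ and $1$. So $m$ has at most $N=N(s,L,\kappa)$ intervals of monotonicity, and

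$$|m'(x)|\gtrsim \operatorname{dist}(x,\{\text{turning points of } m\}), \tag{5}$$

where the distance is read as $1$ if there are none.

For a polynomial $\varphi$ and $\nu=1,2$, define

$$A_\nu^\varphi(u)=\int_0^1\varphi(x)e^{ium_\nu(x)}f_\nu(x)\,dx,\qquad \rho_\nu^\varphi(z)=\sum_{x:\,m_\nu(x)=z}\frac{\varphi(x)f_\nu(x)}{|m_\nu'(x)|}.$$

Then $A_\nu^\varphi=(\rho_\nu^\varphi)^{ft}$. Let $z_\nu^+=\max m_\nu$ and $z_\nu^-=\min m_\nu$. Let $q(x)$ be the product of the factors $(x-c)^2$ over the turning points $c$ of $m_1$ and of $m_2$. We need two lemmas.

**Lemma 1** *There is an integer $D_0=D_0(s,L,\kappa)$ such that the following hold in the half-plane $\operatorname{Im}u\le0$.*

*(a) For $\nu=1,2$, one has $|A_\nu^\varphi(u)|\lesssim\|\varphi\|\langle u\rangle^{-1/2}|e^{iuz_\nu^+}|$. If $q$ divides $\varphi$, the exponent $-1/2$ may be replaced by $-1$.*

*(b) There are $\gamma_+\in\{1/2,1\}$ and a polynomial $\varphi_+$ of degree at most $4N$, divisible by $q$ if $\gamma_+=1$, such that $\|\varphi_+\|\lesssim1$ and, with $\varphi_*(x)=x^{D_0}$,*

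$$\langle u\rangle^{\gamma_+}|A_1^{\varphi_+}(u)|+|A_1^{\varphi_*}(u)|\gtrsim|e^{iuz_1^+}|.$$

*The same statements hold for $\operatorname{Im}u\ge0$, with $z_\nu^-$ and some $\gamma_-,\varphi_-$.*

*Proof* The last sentence follows from the rest on replacing $m_\nu$ by $-m_\nu$ and $u$ by $-u$.

(a) Drop the index $\nu$ and put $T(b)=\int_0^1b\,e^{iu(m-z^+)}dx$. The exponential has modulus at most one. Let $b$ be bounded and Lipschitz, and let $|u|\ge1$. By (5) and integration by parts, the points at distance at least $t$ from all turning points contribute $O(1/(|u|t))$ to $T(b)$. The other points contribute $O(t)$. The choice $t=|u|^{-1/2}$ gives the first bound. By uniform approximation, it also shows that $T(b)=o(1)$ as $|u|\to\infty$, for $b$ in any bounded subset of a Hölder space.

Now let $q$ divide $\varphi$, and put $b=\varphi f/m'$. Near a turning point $c$, the ratio $m'(x)/(x-c)=\int_0^1m''(c+t(x-c))\,dt$ is Hölder continuous and bounded away from zero. Hence $b$ and $b'$ have Hölder norms $O(\|\varphi\|)$. The second bound follows from

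$$T(\varphi f)=\frac1{iu}\Big\{\big[b\,e^{iu(m-z^+)}\big]_0^1-T(b')\Big\}. \tag{6}$$

(b) Take $\nu=1$ and a point $x^+$ with $m(x^+)=z^+$.

If $x^+$ is an endpoint, take $\gamma_+=1$ and $\varphi_+(x)=q(x)(x-1+x^+)$. This polynomial vanishes at the other endpoint, and $|\varphi_+(x^+)|\gtrsim1$. Since $T(b')=o(1)$, identity (6) gives $|T(\varphi_+f)|\gtrsim|u|^{-1}$ for large $|u|$.

If $x^+$ is a turning point, take $\gamma_+=1/2$, and let $\varphi_+$ be the product of $(x-c)^2$ over the other turning points of $m$. By integration by parts, the region $|x-x^+|>t|u|^{-1/2}$ contributes $O(1/t)$ to $|u|^{1/2}T(\varphi_+f)$. For fixed $t$ and $|u|\to\infty$, the remaining region contributes

$$\varphi_+(x^+)f(x^+)\int_{-t}^t\exp\Big(\frac{iu}{2|u|}m''(x^+)y^2\Big)dy+o(1).$$

The integral has modulus $(2\pi/|m''(x^+)|)^{1/2}+O(1/t)$. Taking $t$ large gives $|T(\varphi_+f)|\gtrsim|u|^{-1/2}$ for large $|u|$.

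Thus the claim holds for $|u|\ge U_0$, with $U_0=U_0(s,L,\kappa)$. Finally, let $X_*$ have density proportional to $x^{D_0}f(x)$. Then $E(1-X_*)\le L/(\kappa D_0)$. For $D_0$ large enough, it follows that $E|e^{iu(m(X_*)-m(1))}-1|\le1/2$ whenever $|u|\le U_0$. Hence $|T(\varphi_*f)|\gtrsim1$ for these $u$. □

**Lemma 2** (Corona theorem, Carleson 1962) *Let $F_0,F_1$ be analytic in an open half-plane, with $0<c\le|F_0|+|F_1|\le C$. Then $b_0F_0+b_1F_1=1$ for some analytic functions $b_0,b_1$, which are bounded by a constant depending only on $c$ and $C$.*

Put $D=\max\{D_0,\lceil 2s+6\rceil N\}$. Let $\Pi$ be the space of polynomials of degree at most $D$, and let $V\subset\Pi$ consist of the multiples of $q$. Define

$$\Delta(\varphi,\psi)=A_1^\varphi A_2^\psi-A_1^\psi A_2^\varphi .$$

A regression noise multiplies all the functions $A_\nu^\varphi$ by one common factor. So $\Delta$ vanishes if the two pairs produce the same data law, even with different regression noises. This is the cross relation of blind channel identification (Xu et al. 1995). Bézout identities such as that in Lemma 2 are a classical tool for deconvolution with several known channels (Casey and Walnut 1994).

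Write $\|\cdot\|_*$ for the norm of $L^2(-4/h,4/h)$. For fixed $B>0$, we call the two pairs *$(B,h)$-close* if

$$\Big|\int m_1f_1-\int m_2f_2\Big|\le Bh^s\quad\text{and}\quad\|\langle u\rangle^\gamma\Delta(\varphi,\psi)\|_*\le Bh^s\|\varphi\|\|\psi\|. \tag{7}$$

The second inequality is required with $\gamma=1/2$ for all $\varphi,\psi\in\Pi$, and with $\gamma=1$ for all $\varphi,\psi\in V$. This notion is symmetric in the two pairs. We may therefore label them so that

$$z_2^+-z_2^-\le z_1^+-z_1^-. \tag{8}$$

Fix a smooth function $\chi$ that is supported in $[-2,2]$ and equals $1$ on $[-1,1]$. Define $K$ by $K^{ft}(u)=\chi(hu)$. Then $\int K=1$, and all higher moments of $K$ vanish.

**Theorem 1** *Assume (7) and (8), with $h$ small enough. Then there is a function $R$ such that $|R(y)|\lesssim h^{-1}(1+|y|/h)^{-s-2}$, its moments $c_j=\int y^jR(y)\,dy$ satisfy $c_0=1+O(h^s)$ and $c_1=O(h^s)$, and the following hold.*

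*(a) For $\psi\in V$, one has $\|K*\rho_2^\psi-R*\rho_1^\psi\|_{L^2(\mathbb R)}\lesssim h^s\|\psi\|$.*

*(b) If $\Phi(x,z)=\sum_{k\le D}x^kp_k(z)$ with each $p_k$ supported in $[-5L,5L]$, then*

$$\int\Phi(x,m_2(x))f_2(x)\,dx=\sum_{0\le j<s}\frac{c_j}{j!}\int\partial_z^j\Phi(x,m_1(x))f_1(x)\,dx+O\big(h^s\max_k\|p_k\|_{C^s}\big).$$

*Proof* By Lemma 1, the functions

$$F_0=(1+iu)^{\gamma_+}e^{-iuz_1^+}A_1^{\varphi_+},\qquad F_1=e^{-iuz_1^+}A_1^{\varphi_*}$$

satisfy the hypothesis of Lemma 2 in the lower half-plane. With the resulting $b_0,b_1$, define a polynomial in $x$ that depends on $u$ by

$$\varphi_u^+=e^{-iuz_1^+}\big[b_0(u)(1+iu)^{\gamma_+}\varphi_++b_1(u)\varphi_*\big].$$

Then $A_1^{\varphi_u^+}(u)=1$. Put $r_+(u)=A_2^{\varphi_u^+}(u)$. Define $\varphi_u^-$ and $r_-$ in the upper half-plane in the same way, using $(1-iu)^{\gamma_-}$, $\varphi_-$ and $z_1^-$. By Lemma 1(a), the functions $e^{-iu(z_2^\pm-z_1^\pm)}r_\pm(u)$ are $O(1)$ in their half-planes.

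Let $a=z_2^+-z_1^+$. By (8), $a\le z_2^--z_1^-$. Hence the function

$$r(u)=\begin{cases}e^{-iua}r_+(u),&\operatorname{Im}u<0,\\ e^{-iua}r_-(u),&\operatorname{Im}u>0\end{cases}$$

is analytic and $O(1)$ off the real axis. We show next that its jump across the axis is small.

Bounded analytic functions have boundary values almost everywhere. For almost every real $u$,

$$A_2^\psi-r_+A_1^\psi=\Delta(\varphi_u^+,\psi),\qquad r_--r_+=\Delta(\varphi_u^+,\varphi_u^-).$$

Expand by bilinearity, and recall that $\varphi_\pm\in V$ whenever $\gamma_\pm=1$. For $\|\psi\|\le1$, condition (7) then gives

$$\|A_2^\psi-r_+A_1^\psi\|_*\lesssim h^s\ \ (\psi\in V),\qquad \|\langle u\rangle^{-1}(A_2^\psi-r_+A_1^\psi)\|_*\lesssim h^s\ \ (\psi\in\Pi), \tag{9}$$

$$\|\langle u\rangle^{-1}(r_--r_+)\|_*\lesssim h^s. \tag{10}$$

For (10), note that $\gamma_++\gamma_--1\le1/2$ unless $\gamma_+=\gamma_-=1$.

Apply Cauchy's formula to $r$ on both halves of the disc $|\zeta|<4/h$, add the results, and subtract the value at $i$. For nonreal $u$ in the disc, this gives

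$$r(u)=H(u)+\frac{u-i}{2\pi i}\int_{-4/h}^{4/h}\frac{e^{-iva}(r_--r_+)(v)}{(v-i)(v-u)}\,dv,$$

$$H(u)=r(i)+\frac1{2\pi i}\oint_{|\zeta|=4/h}r(\zeta)\Big(\frac1{\zeta-u}-\frac1{\zeta-i}\Big)d\zeta .$$

The function $H$ is analytic and $O(1)$ in the full disc $|u|\le3/h$. Let $u$ approach the real axis from below. The boundary values of a Cauchy integral define a bounded operator on $L^2(\mathbb R)$, so (10) yields

$$\|\langle u\rangle^{-1}(r_+-e^{iua}H)\|_{L^2(-3/h,3/h)}\lesssim h^s. \tag{11}$$

Define $R$ by $R^{ft}(u)=e^{iua}H(u)\chi(hu)$. Cauchy's estimates give $H^{(j)}=O(h^j)$ on $[-2/h,2/h]$. Therefore

$$|R(y)|\lesssim h^{-1}(1+|y-a|/h)^{-s-2}. \tag{12}$$

For $\psi\in V$, Lemma 1(a) gives $|A_1^\psi|\lesssim\|\psi\|\langle u\rangle^{-1}$ on the real axis. So (a) follows from (9), (11) and Plancherel's identity.

For $\psi\in\Pi$, the same argument bounds $K*\rho_2^\psi-R*\rho_1^\psi$ in the Sobolev norm of order $-1$. Pair this function with $p\in C^s$ supported in $[-5L,5L]$, and use the vanishing moments of $K$. For $\|\psi\|\le1$ we obtain

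$$\int p\,\rho_2^\psi=\iint p(z+y)R(y)\rho_1^\psi(z)\,dy\,dz+O(h^s\|p\|_{C^s}). \tag{13}$$

Take $\psi=1$, and let $p(z)$ equal first $1$ and then $z$ on $[-4L,4L]$. Since $|a|\le2L$, (12) and (13) give

$$c_0=1+O(h^s),\qquad \int m_2f_2=c_0\int m_1f_1+c_1+O(h^s).$$

By (7), $c_1=O(h^s)$. But (12) also gives $c_1=ac_0+O(h)$, so $a=O(h)$. Hence (12) is the asserted bound on $R$. Finally, (b) follows from (13) with $\psi=x^k$ and $p=p_k$, by Taylor expansion in $y$. □

*Remark 1* The idea of the proof is as follows. The two pairs differ by an unknown convolution in $z$. The upper edge forces the convolution kernel to lie to the left of $z_2^+-z_1^+$, and the lower edge forces it to lie to the right of $z_2^--z_1^-$. Under (8), it is squeezed to a point, up to the resolution $h$.

## 3 Convergence rate

This section defines the estimator and derives its rate. The first lemma deals with the zeros of $f_\varepsilon^{ft}$.

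**Lemma 3** *Let $\mathcal E\subset\mathbb R$ meet every interval of length $L$ in measure at least $\kappa$. Let $F$ be the Fourier transform of a finite complex measure on $[-b,b]$. Let $\omega>0$ satisfy $\omega(u)\le\omega(v)\langle u-v\rangle^k$ for all $u,v$. Then*

$$\int_{\mathbb R}|F|^2\omega\le C(L,\kappa,b,k)\int_{\mathcal E}|F|^2\omega .$$

*Proof* For $\omega=1$ and $F\in L^2$, this is the Logvinenko–Sereda theorem with the uniform constant of Kovrijkine (2001). Apply that case to $F(u)\chi^{ft}(u-v)$, multiply by $\omega(v)$, and integrate over $v$. The result follows because $\int|\chi^{ft}(u-v)|^2\omega(v)\,dv\sim\omega(u)$. □

The next lemma recovers the regression function. Its test polynomials vanish on the level sets of $m_1$ or $m_2$, as in the method of moments for finite mixtures (Lindsay 1989; Wu and Yang 2020).

**Lemma 4** *Fix $B$ and $\eta$, and put $\theta=1/(N(4s+6))$. If two pairs in $\mathcal P$ are $(B,h)$-close, then*

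$$\|m_1-m_2\|_\infty\lesssim h^\theta,\qquad \int_{I_\eta(m_1)\cup I_\eta(m_2)}|m_1-m_2|^2\lesssim h^{2s}.$$

*Proof* We may assume (8) and that $h$ is small. Take $R$ from Theorem 1.

*Step 1: the uniform bound.* Fix $x_0\in[0,1]$, and put $z_0=m_2(x_0)$ and $t=h^{1/(s+3/2)}$. By (5), the set $\{|m_1-z_0|\le t\}$ consists of at most $N$ intervals of length $O(\sqrt t)$. Choose a point $x_l$ in each of them. Let

$$\Phi(x,z)=\sigma(z)\prod_l(x-x_l)^2,$$

where $0\le\sigma\le1$, $\sigma=1$ for $|z-z_0|\le t/2$, $\sigma=0$ for $|z-z_0|\ge t$, and $\|\sigma\|_{C^s}\lesssim t^{-s}$. Then $\int\Phi(x,m_1(x))f_1\,dx\lesssim t^{3/2}$. Since $c_j=O(h^j)$, Theorem 1(b) gives

$$\int\Phi(x,m_2(x))f_2(x)\,dx\lesssim t^{3/2}+ht^{-s}\lesssim t^{3/2}.$$

On the other hand, $\sigma(m_2(x))=1$ for $|x-x_0|\le t/(2L)$. If there were no point $x_l$, the left side would be $\gtrsim t$, which is impossible for small $h$. Let $d_0=\min_l|x_0-x_l|$. If $d_0\ge2t$, the left side is $\gtrsim td_0^{2N}$. In either case $d_0\lesssim t^{1/(4N)}=h^\theta$, and

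$$|m_1(x_0)-m_2(x_0)|\le Ld_0+t\lesssim h^\theta.$$

By interpolation, $\|m_1'-m_2'\|_\infty=o(1)$ as $h\to0$. By (5), every turning point of either function is then within $o(1)$ of a turning point of the other.

From now on, let $z_0=m_1(x_0)$ with $x_0\in I_\eta(m_1)\cup I_\eta(m_2)$, and put $J=[z_0-\eta/4,z_0+\eta/4]$. For small $h$, the level $z_0$ is at distance at least $\eta/2$ from the values of both functions at their turning points and endpoints. Thus $m_1$ and $m_2$ have the same number $M\le N$ of inverse branches on $J$. Call them $g_1,\dots,g_M$ and $\tilde g_1,\dots,\tilde g_M$, respectively. They have bounded $C^s$ norms, $|g_l'|\sim1$, and both $g_l-\tilde g_l$ and $g_l'-\tilde g_l'$ are $o(1)$. Moreover, the points $g_l(z)$ are at distance $\gtrsim1$ from each other and from the zeros of $q$.

*Step 2: the higher moments of $R$.* We claim that

$$c_*:=\max_{1\le j<s}|c_j|\lesssim h^s. \tag{14}$$

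Put $P(x,z)=\prod_l(x-g_l(z))$ and $\tilde P(x,z)=\prod_l(x-\tilde g_l(z))$. Then $|\partial_zP(g_l(z),z)|\gtrsim1$ on $J$. Choose a smooth bump $\sigma\ge0$ at $z_0$, of small but fixed width, such that on its support

$$\partial_zP(g_l(z),z)\,\partial_zP(g_l(z),z_0)\gtrsim1\qquad(l=1,\dots,M).$$

For integers $2\le k<s$, define

$$\Phi_k=\sigma(z)P(x,z)^{k-1}\tilde P(x,z)\,[\partial_zP(x,z_0)]^k,\qquad b_{kj}=\frac1{j!}\int\partial_z^j\Phi_k(x,m_1(x))f_1(x)\,dx .$$

The function $\Phi_k$ has degree at most $D$ in $x$ and vanishes on the graph of $m_2$. Theorem 1(b) therefore gives $\sum_{j<s}b_{kj}c_j=O(h^s)$.

On the graph of $m_1$ over $J$, we have $P=0$, $\tilde P=o(1)$ and $\partial_z\tilde P=\partial_zP+o(1)$. Hence $b_{kj}=0$ for $j<k-1$, $b_{k,k-1}=o(1)$, $b_{kj}=O(1)$ for $j>k$, and

$$b_{kk}=\int\sigma(m_1(x))\big[\partial_zP(x,m_1(x))\,\partial_zP(x,z_0)\big]^kf_1(x)\,dx+o(1)\gtrsim1 .$$

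It follows that $|c_k|\lesssim o(1)c_*+\sum_{k<j<s}|c_j|+h^s$. Downward induction on $k$, together with $c_1=O(h^s)$, gives $c_*\lesssim o(1)c_*+h^s$. This proves (14).

*Step 3: comparison of one branch.* The densities $\rho_\nu^\psi$ have only $s-1$ derivatives, so comparing them directly would lose a power of $h$. We avoid this by the kernel expansion behind local polynomial deconvolution (Delaigle et al. 2009).

Now let $\sigma\ge0$ be smooth, equal to $1$ for $|z-z_0|\le\eta/16$, and zero for $|z-z_0|\ge\eta/8$. Write

$$\Phi(x,z)=\sigma(z)q(x)\tilde P(x,z)\prod_{l\ge2}(x-g_l(z))=\sum_k\psi_k(x)p_k(z),\qquad\psi_k=x^kq\in V.$$

The $p_k$ have bounded $C^s$ norms. The functions $\rho_{\nu,k}=\rho_\nu^{\psi_k}$ are bounded on $\mathbb R$ by (5), and have bounded $C^{s-1}$ norms on $J$. By construction,

$$\sum_kp_k\rho_{2,k}=0,\qquad\sum_kp_k\rho_{1,k}=vw, \tag{15}$$

where $v(z)=\Phi(g_1(z),z)$ and $w=(f_1\circ g_1)|g_1'|$. Here $v$ is supported in $J$, $\|v\|_{C^s}\lesssim1$ and $|v|\sim\sigma|g_1-\tilde g_1|$. The function $w$ is Lipschitz and $w\sim1$ on $J$.

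Define $\tilde K$ by $\tilde K^{ft}(u)=\chi(2hu)$, and put $\tilde K_j(y)=(-y)^j\tilde K(y)/j!$. Then $\|\tilde K_j\|_{L^1}\lesssim1$ and $\tilde K_j*K=\tilde K_j$. The function $G_k=\rho_{2,k}-R*\rho_{1,k}$ is bounded, so Taylor expansion of $p_k$ gives

$$\tilde K*(p_kG_k)=\sum_{j<s}p_k^{(j)}\cdot(\tilde K_j*G_k)+O(h^s).$$

By Theorem 1(a), $\|\tilde K_j*G_k\|_{L^2}\lesssim h^s$. Summing over $k$ and using (15), we obtain

$$\Big\|\tilde K*\sum_kp_k\cdot(R*\rho_{1,k})\Big\|_{L^2(J)}\lesssim h^s. \tag{16}$$

Next, by (15) again,

$$\sum_kp_k(z)(R*\rho_{1,k})(z)-R*(vw)(z)=\int R(y)\sum_k[p_k(z)-p_k(z-y)]\rho_{1,k}(z-y)\,dy .$$

The sum under the integral is a polynomial in $y$ plus $O(|y|^s)$, where the polynomial has degree less than $s$, bounded coefficients and no constant term. Indeed, let $|y|\le\eta/16$. If $|z-z_0|\le3\eta/16$, each summand is a $C^s$ function of $y$ vanishing at $0$, times a $C^{s-1}$ function. For other $z$, each summand is zero. For $|y|>\eta/16$, boundedness suffices.

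By (14), the last display is therefore $O(h^s)$, uniformly in $z\in\mathbb R$. With $Q=\tilde K*R$, (16) becomes $\|Q*(vw)\|_{L^2(J)}\lesssim h^s$.

The kernel $Q$ has the moments $c_j$ for $j<s$, and $\int|y|^t|Q(y)|\,dy\lesssim h^t$ for $0\le t\le s$. Thus $Q*v=v+O(h^s)$. Since $w$ is Lipschitz, Young's inequality also gives

$$\|Q*(vw)-w\cdot(Q*v)\|_{L^2(J)}\lesssim h\|v\|_{L^2}.$$

Hence $\|v\|_{L^2}\lesssim h^s+h\|v\|_{L^2}$, and so $\|v\|_{L^2}\lesssim h^s$.

The same argument applies to every branch, which gives $\int_{|z-z_0|\le\eta/16}|g_l-\tilde g_l|^2\lesssim h^{2s}$ for all $l$. At $x=g_l(z)$,

$$|m_2(x)-m_1(x)|=|m_2(g_l(z))-m_2(\tilde g_l(z))|\le L|g_l(z)-\tilde g_l(z)|.$$

A bounded number of intervals $|z-z_0|\le\eta/16$ cover $m_1(I_\eta(m_1)\cup I_\eta(m_2))$. A change of variables completes the proof. □

We now define the estimator. For $0<\tau\le1$, the map $S(x)=\sin(\tau x)/\sin\tau$ is a diffeomorphism of $[0,1]$. Each derivative of $S$ and of $S^{-1}$ is bounded uniformly in $\tau$. Hence the change of covariate $X\mapsto S(X)$ maps $\mathcal P$ into a class $\mathcal P(s,L',\kappa')$ that does not depend on $\tau$. From now on, $D$ and $\theta$ are the constants of this larger class.

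Having fixed $D$, choose $\tau$ so small that $f_\delta^{ft}(k\tau)\ne0$ for $|k|\le D$. This is possible for every law of $\delta_1$, because $f_\delta^{ft}$ is continuous and $f_\delta^{ft}(0)=1$. Define two vectors in $\mathbb C^{2D+1}$ by

$$\hat{\mathbf A}(u)=\bigg(\frac1n\sum_{j=1}^n\frac{e^{ik\tau W_j+iuY_j}}{f_\delta^{ft}(k\tau)}\bigg)_{|k|\le D},\qquad \mathbf A_{m,f}(u)=\bigg(\int_0^1e^{ik\tau x+ium(x)}f(x)\,dx\bigg)_{|k|\le D}.$$

Independence in (1) gives $E\hat{\mathbf A}(u)=f_\varepsilon^{ft}(u)\mathbf A_{m,f_X}(u)$. We therefore fit only the direction of $\hat{\mathbf A}(u)$. With $\bar Y$ the sample mean and $\varpi(u)=h(1+h|u|)^{-2}$, put

$$C_n(m,f)=\int_{\mathbb R}\operatorname{dist}\big(\hat{\mathbf A}(u),\,\mathbb C\,\mathbf A_{m,f}(u)\big)^2\varpi(u)\,du+\Big(\bar Y-\int_0^1 mf\Big)^2. \tag{17}$$

Let $(\hat m_n,\hat f_n)\in\mathcal P$ minimize $C_n$ up to an error $1/n$. The analytic vector $\mathbf A_{m,f}$ is nonzero almost everywhere, so $C_n$ is continuous in $(m,f)$ for the sup norm. A measurable choice can thus be made from a countable dense subset of $\mathcal P$.

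**Theorem 2** *Fix any law for $\delta_1$. Let $\mathcal M$ be the set of data distributions satisfying (1)–(3) with $(m,f_X)\in\mathcal P$. Take $h=n^{-1/(2s+2\beta+1)}$. Then, for every $\eta\in(0,1]$,*

$$\lim_{c\to\infty}\ \limsup_{n\to\infty}\ \sup_{\mathcal M}\ P\Big[\int_{I_\eta(m)}|\hat m_n-m|^2\ge c\,n^{-\frac{2s}{2s+2\beta+1}}\Big]=0 .$$

*Moreover, on the whole interval $[0,1]$,*

$$\lim_{c\to\infty}\ \limsup_{n\to\infty}\ \sup_{\mathcal M}\ P\Big[\|\hat m_n-m\|_\infty\ge c\,n^{-\frac{\theta}{2s+2\beta+1}}\Big]=0 .$$

*Proof* Put

$$\xi_n=\frac1n+\int|\hat{\mathbf A}-E\hat{\mathbf A}|^2\varpi+(\bar Y-EY_1)^2 .$$

Davydov's (1970) inequality bounds the covariance of functions $U,U'$ of two observations $k$ steps apart by $C\alpha_{(W,Y)}(k)^{1/2}\|U\|_4\|U'\|_4$. Since $\int\varpi=2$, condition (2) gives $E\xi_n\lesssim1/n$.

By definition, $C_n(\hat m_n,\hat f_n)\le C_n(m,f_X)+1/n\le\xi_n$. Decompose

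$$f_\varepsilon^{ft}(u)\mathbf A_{m,f_X}(u)=\lambda(u)\mathbf A_{\hat m_n,\hat f_n}(u)+\mathbf e(u), \tag{18}$$

with $\lambda(u)\in\mathbb C$ and $\mathbf e(u)$ orthogonal to $\mathbf A_{\hat m_n,\hat f_n}(u)$. The triangle inequality yields

$$\int|\mathbf e|^2\varpi\le4\xi_n,\qquad\Big|\int\hat m_n\hat f_n-\int mf_X\Big|^2\le4\xi_n. \tag{19}$$

Let $(m_1,f_1)$ and $(m_2,f_2)$ be the images of $(m,f_X)$ and $(\hat m_n,\hat f_n)$ under the change of covariate $S$. For $\varphi\in\Pi$, the function $\varphi\circ S$ is a combination of $e^{ik\tau x}$, $|k|\le D$, with coefficients $O(\|\varphi\|)$. So (18) gives $f_\varepsilon^{ft}A_1^\varphi=\lambda A_2^\varphi+O(|\mathbf e|\,\|\varphi\|)$.

Let $\varphi,\psi,\gamma$ be as in (7), with $\|\varphi\|,\|\psi\|\le1$. The terms containing $\lambda$ cancel in $f_\varepsilon^{ft}\Delta(\varphi,\psi)$. By Lemma 1(a),

$$|f_\varepsilon^{ft}\,\Delta(\varphi,\psi)|\lesssim|\mathbf e|\,(|A_2^\varphi|+|A_2^\psi|)\lesssim|\mathbf e|\,\langle u\rangle^{-\gamma}.$$

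The function $\Delta(\varphi,\psi)$ is the Fourier transform of a measure on $[-2L,2L]$. Apply Lemma 3 with $\mathcal E=\{u:|f_\varepsilon^{ft}(u)|\ge\kappa\langle u\rangle^{-\beta}\}$ and $\omega=\langle u\rangle^{2\gamma-2\beta}\varpi$. This weight satisfies the hypothesis with $k=2\beta+4$, for all $h\le1$. By (3) and (19),

$$\int_{\mathbb R}|\Delta(\varphi,\psi)|^2\langle u\rangle^{2\gamma-2\beta}\varpi\,du\lesssim\int_{\mathcal E}|\mathbf e|^2\varpi\lesssim\xi_n .$$

For $|u|\le4/h$, we have $\langle u\rangle^{-2\beta}\varpi\gtrsim h^{2\beta+1}$. Hence

$$\|\langle u\rangle^\gamma\Delta(\varphi,\psi)\|_*^2\lesssim h^{-2\beta-1}\xi_n=h^{2s}\,n\xi_n .$$

The event $\{n\xi_n\le t\}$ has probability at least $1-O(1/t)$, uniformly over $\mathcal M$. On this event, the last bound and (19) show that the two pairs are $(B,h)$-close with $B\sim\sqrt t$. Apply Lemma 4, undo the change of covariate, and let $t\to\infty$. □

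*Remark 2* The law of $\delta_1$ enters only through $2D+1$ values of $f_\delta^{ft}$ near the origin, and it affects only the constants. The exponent is the same for Gaussian, Cauchy and Fourier-oscillating noise, and even when $f_\delta^{ft}$ has compact support. In particular, Theorem 2 gives a rate in the oscillating case raised by Guo and Liu (2019, Remark 3), for one covariate, integrated loss and conditions (3)–(4). It needs no bound on the joint densities of the data. When $\beta<\alpha$, it is also faster than the classical rate $n^{-s/(2s+2\alpha+1)}$.

*Remark 3* The estimator uses the regression noise only through $\beta$, and even this can be avoided. Take $\varpi(u)=\langle u\rangle^{-1}\ln^{-2}(e+|u|)$ in (17). This weight is integrable, is admissible in Lemma 3, and is $\gtrsim h/\ln^2(1/h)$ for $|u|\le4/h$. The same proof then gives Theorem 2 for every $\beta$, with $n$ replaced by $n/\ln^2n$ in the rates.

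## 4 Lower bounds

In this section the data are independent, the measurement noise is Gaussian, and both noise laws are known. Infima are over all estimators. We first show that the rate in Theorem 2 cannot be improved.

**Theorem 3** *Let $\delta_1$ be a nondegenerate centered normal variable. Let $\varepsilon_1$ be bounded, with $|f_\varepsilon^{ft}(u)|\lesssim\langle u\rangle^{-\beta}$. Then there is $c>0$ such that, for $\eta\le1/4$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde m_n}\ \sup_{(m,f_X)\in\mathcal P}P\Big[\int_{I_\eta(m)}|\tilde m_n-m|^2\ge c\,n^{-\frac{2s}{2s+2\beta+1}}\Big]>0 .$$

*Proof* Let $h=n^{-1/(2s+2\beta+1)}$, and fix an integer $r\ge\beta$. Define the Prouhet–Thue–Morse signs $e_l=\pm1$ by

$$\sum_{0\le l<2^r}e_l\zeta^l=\prod_{0\le k<r}(1-\zeta^{2^k}). \tag{20}$$

Take a nonzero smooth function $b_0$ supported in $(0,1)$, and put $b(t)=\sum_le_lb_0(t-l)$. Choose $n_h\sim1/h$ disjoint intervals $[z_j,z_j+2^rh]$ in $[1/4,3/4]$. For $\omega\in\{-1,1\}^{n_h}$, define

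$$g_\omega(z)=z+ah^s\sum_j\omega_j\,b\big((z-z_j)/h\big),\qquad m_\omega=g_\omega^{-1},\qquad f_\omega=m_\omega'.$$

For a small fixed $a>0$, all pairs $(m_\omega,f_\omega)$ lie in $\mathcal P$, and $[1/4,3/4]\subset I_\eta(m_\omega)$. Under each of them, $m_\omega(X_1)$ is uniform on $[0,1]$. Hence $(W_1,Y_1)$ has density

$$p_\omega(w,y)=E\big[f_\delta(w-g_\omega(y-\varepsilon_1))\,\mathbf 1_{[0,1]}(y-\varepsilon_1)\big].$$

Let $\omega$ and $\omega'$ differ only in coordinate $j$. Then $m_\omega-m_{\omega'}$ is supported in the $j$th interval, and its squared $L^2$ norm is $\sim h^{2s+1}$. Also, $(p_\omega-p_{\omega'})(w,y)=\pm E\,G(w,y-\varepsilon_1)$, where

$$G(w,z)=F\big(w-z,\ ah^sb((z-z_j)/h)\big),\qquad F(w,t)=f_\delta(w-t)-f_\delta(w+t).$$

Since $F$ is odd in $t$, the Fourier transform of $G$ in $z$ is

$$G^{ft}(w,u)=h\int_0^1\sum_le_l\Big[F(w-z,ah^sb_0(t))\,e^{iuz}\Big]_{z=z_j+h(t+l)}dt .$$

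By (20), the sum is an $r$-fold difference in $z$ with steps $O(h)$. Put $f^*(w)=\max_{k\le r+1}\sup_{|x|\le2}|f_\delta^{(k)}(w-x)|$. Then

$$|G^{ft}(w,u)|\lesssim h^{s+1}(h\langle u\rangle)^rf^*(w),\qquad\int|G(w,z)|^2dz\lesssim h^{2s+1}f^*(w)^2 .$$

Use the first bound for $|u|\le1/h$ and the second for $|u|>1/h$. Plancherel's identity and the decay of $f_\varepsilon^{ft}$ give

$$\int|p_\omega-p_{\omega'}|^2(w,y)\,dy\lesssim h^{2s+2\beta+1}f^*(w)^2=f^*(w)^2/n .$$

Where $p_\omega\ne p_{\omega'}$, we have $y-y_0\in[1/4,3/4]$ for some $y_0$ in the support of $\varepsilon_1$. By compactness of that support, $P(|\varepsilon_1-y_0|\le1/4)\gtrsim1$. So at such points,

$$p_\omega(w,y)\gtrsim f_*(w):=\min_{0\le x\le1}f_\delta(w-x).$$

For a normal density, $\int(f^*)^2/f_*<\infty$. Therefore $\chi^2(p_{\omega'},p_\omega)\lesssim1/n$.

By Assouad's lemma (Tsybakov 2009, Theorem 2.12), every estimator of $\omega$ has expected Hamming error $\gtrsim n_h$ under some $\omega$. As this error is at most $n_h$, it is $\gtrsim n_h$ with probability bounded away from zero. Apply this to the signs whose $m_\omega$ is closest to $\tilde m_n$ in $L^2$ on each interval. With that probability, the squared loss is $\gtrsim n_hh^{2s+1}\sim h^{2s}$. □

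*Remark 4* For bounded noises satisfying both (3) and the decay condition of Theorem 3, the minimax $L^2(I_\eta(m))$ rate under Gaussian measurement noise is exactly $n^{-s/(2s+2\beta+1)}$. Knowing the law of $\varepsilon_1$ does not improve it. For uniform regression noise, the rate is $n^{-s/(2s+3)}$. If $\varepsilon_1$ has a compactly supported $C^\infty$ density, Theorem 3 applies for every $\beta$ and no polynomial rate is possible. So a condition such as (3) is needed.

The last result concerns model (1) with $X_j,W_j\in\mathbb R^d$.

**Theorem 4** *Let $X_1$ be uniform on $[0,1]^d$, let $\delta_1\sim N(0,\sigma^2I_d)$ with $\sigma>0$, and let $\varepsilon_1$ have any centered law. Let $m_0$ be a smooth function that does not depend on $x_d$. For every $a>0$ and every cube $Q\subset[0,1]^d$, there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde m_n}\ \sup_{\|m-m_0\|_{C^s}\le a}P\Big[\int_Q|\tilde m_n-m|^2\ge c\,(\ln n)^{-4s}\Big]\ge\frac12 .$$

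*Proof* Let $r=\lceil\ln n\rceil$. Take a smooth odd function $F$ that vanishes on $[-1/2,1/2]$ and has $F(1)=1$. For $x\in[0,1]$, write $2x-1=\cos\vartheta$ with $\vartheta\in[0,\pi]$, and put

$$b(x)=a'r^{-2s}F(\sin r\vartheta).$$

On the support of $b$, we have $\min(x,1-x)\gtrsim r^{-2}$. There the $k$th derivative of $r\vartheta$ with respect to $x$ is $O(r^{2k})$. Hence $\|b\|_{C^s}\le a$ for a small fixed $a'>0$. The two functions $m_\pm=m_0\pm b(x_d)$ are thus admissible, and $\int_Q|m_+-m_-|^2\gtrsim r^{-4s}$ for large $n$.

Let $\psi$ be bounded and measurable, and let $\varphi$ be a polynomial of degree at most $r-2$. Then

$$\int_0^1\varphi(x)\,[\psi(b(x))-\psi(-b(x))]\,dx=0 .$$

Indeed, as a function of $\vartheta$, the bracket is odd and $2\pi/r$-periodic, while $\varphi(x)\sin\vartheta$ is a sine polynomial of degree less than $r$.

Write $U$ for the last coordinate of $X_1$. By this identity, $b(U)$ and $-b(U)$ have the same law. Moreover, the conditional laws of $U$ given $b(U)=t$ and given $-b(U)=t$ have the same moments up to order $r-2$, for almost every $t$.

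Now expand the $N(x,\sigma^2)$ density in powers of $x$. By the Hermite expansion, the coefficient of $x^k$ has $L^1$ norm at most $\sigma^{-k}/\sqrt{k!}$. Let $W_{1,d}$ be the last coordinate of $W_1$. The total variation distance between the laws of $(W_{1,d},b(U))$ and $(W_{1,d},-b(U))$ is then at most

$$\sum_{k\ge r-1}\frac{\sigma^{-k}}{\sqrt{k!}}=o(1/n).$$

Under $m_+$ and $m_-$, the observation $(W_1,Y_1)$ is the same function of the corresponding pair and of variables independent of it. So the two sample laws are at total variation distance $o(1)$. Le Cam's two-point argument completes the proof. □

*Remark 5* With $d=1$ and $m_0$ constant, Theorem 4 shows that the nondegeneracy in (4) cannot be dropped. This also explains why Theorem 2 does not contradict Fan and Truong (1993). With $d\ge2$ and $m_0(x)=x_1$, it shows that a nonvanishing gradient gives no polynomial rate. In both cases the level sets of $m_0$ are infinite, and finitely many moments no longer determine them.

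Three questions remain open. We do not know the optimal exponent near the turning points, and $\theta$ is not claimed to be sharp. We have not determined the exact rate when both noises have finite smoothness. Finally, the criterion (17) is not convex, and an efficient algorithm attaining the rate of Theorem 2 is still to be found.
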